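# Partial Common Random Numbers Remove the Dimension Factor from Gradient-Free Optimization of Simulations with Local Noise

Claude

*Autonomous unpublished manuscript*

With Common Random Numbers, gradient-free stochastic approximation converges at the Robbins-Monro rate. In $p$ dimensions, however, it needs of order $p$ times as many runs, and this factor is known to be unavoidable in the worst case. We show that it can be avoided when a simulation's random number streams act locally and can be seeded separately, so that two runs may share some streams but not others. We assume a mean-square differentiable output and observe one scalar per run. If each stream affects at most $D$ known components of the sample gradient, a variant of Simultaneous Perturbation Stochastic Approximation replaces the factor $2p$ in the asymptotic covariance of finite differences by at most $55D$, and the order $D$ is optimal. For separable outputs, $3+\varepsilon$ runs asymptotically do the work of one gradient measurement, and three is optimal as $p\to\infty$. The lower bounds are for Gaussian models and cover all adaptive algorithms. These designs use exponentially many runs per iteration. For smooth convex losses, a design built from a locally decodable code uses polynomially many, at the price of a polylogarithmic factor.

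(*Partial Common Random Numbers; Simultaneous Perturbation Stochastic Approximation (SPSA); Finite Difference Stochastic Approximation (FDSA); Minimax Lower Bounds; Locally Decodable Codes*)

## 1. Introduction

Suppose we wish to tune $p$ parameters of a simulation whose code we cannot inspect. We may choose the parameters and the random number seeds, and each run returns one performance measure. If each run also returned a sample gradient, we could use the algorithm of Robbins and Monro (1951). This paper asks how many ordinary runs it takes to replace one such gradient measurement.

Two classical ideas bear on this question. Simultaneous perturbation stochastic approximation (SPSA; Spall 1992) uses two runs per iteration, whereas finite difference stochastic approximation (FDSA) uses $2p$. With independent random numbers the two are often equally accurate per iteration, so SPSA saves a factor of $p$. Common random numbers (CRN) improve the rate of convergence from $k^{-1/3}$ to $k^{-1/2}$ when sample paths are smooth enough (L'Ecuyer and Yin 1998).

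Kleinman, Spall, and Naiman (1999) combined these ideas and found that their benefits need not add up. SPSA with CRN attains the faster rate, but in their example it was no more accurate than FDSA for the same number of runs. They left further comparison open. They also tested "partial" CRN, meaning imperfect synchronization, and found it less accurate than full CRN.

Later work suggests that the factor $p$ is intrinsic. Duchi et al. (2015) proved that, in the worst case, convex optimization from CRN pairs needs of order $p$ times as many samples as optimization from gradients. Chen et al. (2024) and Ma and Huang (2025) study how the choice of perturbation directions affects the variance. The dimension can be reduced when few parameters matter (Wang et al. 2018), but we are interested in problems where all of them do.

In these analyses, two runs share all of their randomness or none of it. Simulation software usually offers finer control, since each source of randomness can have its own stream and seed (L'Ecuyer et al. 2002; see also Buffalo et al. 2026). We show that this control changes the answer. A run can share its first stream with one partner, its second stream with another, and so on. It then takes part in $p$ comparisons at once. When each stream acts on few parameters, this gives the rate of CRN together with a saving of order $p$. Our results, all for mean-square differentiable outputs, are as follows.

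- Suppose each stream affects at most $D$ known components of the sample gradient, apart from a residual variance $\tau^2$. With unit gradient variances, the factor $p$ becomes $O(D+\tau^2)$ (Theorem 2.1).
- Suppose the output is a sum of contributions from the separate streams. We give a design whose asymptotic error, in the Gaussian model, is within a factor of three of the best possible. For separable outputs, $3+\varepsilon$ runs replace one gradient in every dimension (Theorems 2.2 and 2.3).
- In Gaussian models, no adaptive algorithm improves the order $D+\tau^2$ or, as $p\to\infty$, the constant three. On the separable model, every algorithm that shares all streams or none loses a factor of $p$ (Theorem 2.3).
- The designs above have exponential size. For smooth convex losses and very small $\tau$, a design of polynomial size attains the factor $D\,\mathrm{polylog}\,p$ (Theorem 2.4).

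The closest precedent we know is the assignment of common and antithetic streams to blocks of a factorial experiment (Schruben and Margolin 1978). Some later schemes treat different groups of streams differently (Kwon and Tew 1994). Freezing some inputs while resampling others is also standard in sensitivity analysis (Sobol' 1993). Our designs give each stream its own blocking, taken from a locally decodable code (Katz and Trevisan 2000). The codes themselves are the Hadamard code and a real variant of the Reed-Muller code. Bartan and Pilanci (2019) encode perturbation directions for a different purpose, namely tolerating slow processors.

Section 2 states the results, §3 applies them to two examples, and §4 concludes. Appendix A contains the proofs.

## 2. Stochastic Approximation and Partial Common Random Numbers

We first describe a class of gradient estimates that includes SPSA and FDSA. We then give the new designs, the lower bounds, and the finite-budget result.

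### 2.1. Stochastic Approximation Background

The loss is $L(\theta)=E[f(\theta,\omega)]$ for $\theta\in\Theta\subset R^p$, where $\omega=(\omega_1,\ldots,\omega_m)$ consists of independent streams. In each run, and for each stream, we may reuse an earlier seed or take a new one. Different seeds give independent copies of the stream. We never see the random numbers themselves.

We write $|\cdot|$ for the Euclidean norm, $e_j$ for the $j$th unit vector, and $\preceq$ for the positive semidefinite order.

**Assumption (A1).** *The set $\Theta$ is compact and convex. On a neighborhood of $\Theta$, the map $\theta\mapsto f(\theta,\cdot)$ is continuously differentiable as a map into $L^2$.*

Call its derivative $G(\theta,\omega)$, and let $g(\theta)=E[G(\theta,\omega)]=\nabla L(\theta)$. Assumption (A1) holds if the sample paths have a square-integrable Lipschitz constant and, for each $\theta$, are almost surely continuously differentiable near $\theta$. Thus kinks are allowed, while jumps generally are not.

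**Assumption (A2).** *The loss $L$ is convex on $\Theta$ and twice continuously differentiable on a neighborhood of $\Theta$. It has a minimizer $\theta^*$ in the interior of $\Theta$, where its Hessian $H$ is positive definite.*

Let $\Sigma=\mathrm{Cov}\,G(\theta^*,\omega)$, and let $\tilde\Sigma$ be its diagonal part.

A *design* with $n$ runs consists of offsets $x_r\in R^p$, weights $w_r\in R^p$, and a partition $\mathcal P_s$ of the runs for each stream $s$. Each block of $\mathcal P_s$ receives one new seed for stream $s$, and $\omega^r$ denotes the resulting input of run $r$. The design may be drawn at random from a finite list with the same $n$. It is *balanced* if

$$\sum_r w_r f(\theta,\omega^r)=0\ \text{ a.s. for each }\theta,\qquad E\sum_r w_rx_r^T=I. \tag{2.1}$$

The gradient estimate of a balanced design, and its mean-square limit as $c\to0$, are

$$\hat g(\theta)=\frac1c\sum_r w_rf(\theta+cx_r,\omega^r),\qquad Z(\theta)=\sum_r w_rx_r^TG(\theta,\omega^r). \tag{2.2}$$

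We measure efficiency by the covariance normalized for the number of runs,

$$\Omega=n\,\mathrm{Cov}\,Z(\theta^*).$$

The following routine extension of the limit theorem of Kleinman et al. (1999) justifies this choice. Let $A$ be a symmetric positive definite gain matrix, and let $\Pi_\Theta$ be the projection onto $\Theta$ in the norm $|A^{-1/2}\cdot|$. Consider

$$\hat\theta_{k+1}=\Pi_\Theta\big(\hat\theta_k-k^{-1}A\,\hat g_k(\hat\theta_k)\big). \tag{2.3}$$

Iteration $k$ uses an independent copy of the design, with $c_k=c_1k^{-\gamma}$ and $\gamma>1/2$. We take $c_1$ small enough that all runs stay in a compact part of the neighborhoods in (A1) and (A2).

**Proposition 2.1.** *Assume* (A1) *and* (A2), *let the design be balanced, and let the eigenvalues of $AH$ exceed $1/2$. Then, with $N=nk$,*

$$\sqrt N(\hat\theta_k-\theta^*)\overset{d}{\to}N_p(0,W),\qquad (AH-\tfrac12I)W+W(AH-\tfrac12I)^T=A\Omega A.$$

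The matrix $W$ is linear and increasing in $\Omega$. It equals $H^{-1}\Omega H^{-1}$ when $A=H^{-1}$. In this notation, the Robbins-Monro algorithm and the two CRN algorithms of Kleinman et al. (1999) have

$$\Omega_{\rm RM}=\Sigma,\qquad \Omega_{\rm FDSA}=2p\,\tilde\Sigma,\qquad \Omega_{\rm SPSA}=2(\mathrm{tr}\,\Sigma)I+4(\Sigma-\tilde\Sigma). \tag{2.4}$$

Both gradient-free matrices have trace $2p\,\mathrm{tr}\,\Sigma$.

### 2.2. Using Partial Common Random Numbers to Reduce Variance

Suppose first that $G_j$ depends only on stream $j$. An SPSA pair with perturbation $\Delta$ estimates $G_i$ by

$$G_i+\sum_{j\ne i}\Delta_i\Delta_jG_j.$$

The sum is the source of the factor $p$. Now run a pair for every $\Delta\in\{-1,1\}^p$, and index the seed of stream $j$ by all coordinates of $\Delta$ *except the $j$th*. Changing the sign of $\Delta_j$ leaves $G_j$ unchanged and reverses $\Delta_i\Delta_jG_j$. Every unwanted term therefore cancels exactly in the average. Yet each $G_i$ is still averaged over $2^{p-1}$ independent seeds.

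For a general simulation, fix an integer $1\le D\le p$. For each stream $s$, choose a set $J_s$ of at most $D$ coordinates, namely those that the stream is believed to affect. Let $S_j=\{s:j\in J_s\}$, and define the *residual variance*

$$\tau^2(\theta)=\sum_{j=1}^pE\,\mathrm{Var}\big[G_j(\theta,\omega)\mid \omega_s,\ s\in S_j\big],\qquad \tau=\tau(\theta^*). \tag{2.5}$$

We always have $\tau^2\le\mathrm{tr}\,\Sigma$. We have $\tau=0$ if each $G_j$ is a function, however nonlinear, of the streams in $S_j$.

*The cube design.*

1. Draw a set $J$ by including each coordinate independently with probability $\rho=1/D$. Let $\Delta_J$ denote $\Delta$ with its coordinates outside $J$ set to zero.
2. For each $\Delta\in\{-1,1\}^p$, make two runs with identical seeds, offsets $\pm\Delta_J$, and weights $\pm\Delta_J/(\rho\,2^{p+1})$.
3. Let the pairs for $\Delta$ and $\Delta'$ share stream $s$ exactly when $\Delta$ and $\Delta'$ agree outside $J\cap J_s$.

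**Theorem 2.1.** *Assume* (A1) *and* (A2). *For every choice of sets $J_s$ of size at most $D$, the cube design is balanced and*

$$\Omega\preceq 55D\,\tilde\Sigma+22\,\tau^2I. \tag{2.6}$$

*If $D=1$ and $\tau=0$, then $\Omega=4\Sigma$.*

Compare (2.6) with (2.4). The first term is the FDSA matrix with $p$ replaced by a multiple of $D$. The second is the leading SPSA term with the total variance replaced by a multiple of the residual variance. A wrong choice of the sets $J_s$ affects only the variance, and the algorithm still converges to $\theta^*$.

For additive outputs we can be more precise, and no coordinate structure is needed. Suppose

$$f(\theta,\omega)=\sum_{s=1}^mf_s(\theta,\omega_s), \tag{2.7}$$

where each term satisfies (A1) and may depend on all $p$ parameters. Only the sum is observed. Let $\Sigma_s$ be the covariance of the gradient of $f_s$ at $\theta^*$, and put

$$\nu_s=\mathrm{tr}\big[(H^{-1}\Sigma_sH^{-1})^{1/2}\big].$$

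**Theorem 2.2.** *Assume* (A1), (A2), *and* (2.7), *and let $\varepsilon>0$.*

(a) *There is a balanced design, depending on $H$ and the $\Sigma_s$, with*

$$\mathrm{tr}(H^{-1}\Omega H^{-1})\le(3+\varepsilon)\sum_s\nu_s^2.$$

(b) *If each $\Sigma_s$ is a multiple of a known rank-one matrix, there is a balanced design, depending only on those matrices and on $\varepsilon$, with $\Omega\preceq(3+\varepsilon)\Sigma$.*

Part (b) covers every *separable* output $f_0(\theta)+\sum_jf_j(\theta_j,\omega_j)$, and in that case the design requires no knowledge of the functions. The conclusion resembles the result of Baur and Strassen (1983) that a gradient costs a constant number of function evaluations. Their result needs the program, whereas this statistical version needs only the seeds.

### 2.3. Lower Bounds

Consider the Gaussian model

$$f(\theta,\omega)=\tfrac12\theta^TH\theta-\theta^TH\theta^*+\sum_{s=1}^m(\eta_s+\xi_s^T\theta),\qquad \Theta=[-1,1]^p. \tag{2.8}$$

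Stream $s$ generates independent variables $\eta_s\sim N(0,3)$ and $\xi_s\sim N_p(0,\Sigma_s)$. Only $\theta^*$ is unknown.

An algorithm makes $N$ runs at points of $\Theta$. It may randomize, choose all points and seeds adaptively, and return any estimate $\hat\theta$. Define the local minimax constant

$$\mathcal R=\lim_{\delta\downarrow0}\ \liminf_{N\to\infty}\ \inf_{\rm algorithms}\ \sup_{|\theta^*|\le\delta}N\,E|\hat\theta-\theta^*|^2.$$

Let $\mathcal R_{\rm whole}$ be the same quantity for algorithms in which any two runs share all streams or none. This class includes independent sampling, CRN at any number of points, and adaptive returns to earlier seeds.

**Theorem 2.3.** *The following hold in model* (2.8).

(a) *For all $H,\Sigma_1,\ldots,\Sigma_m$,*

$$\sum_s\nu_s^2\le\mathcal R\le3\sum_s\nu_s^2,\qquad \mathcal R_{\rm whole}\ge\Big(\mathrm{tr}\big[(H^{-1}\Sigma H^{-1})^{1/2}\big]\Big)^2.$$

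(b) *If $H=I$, $m=p$, and $\Sigma_j=e_je_j^T$, then*

$$\frac{3p^2}{p+1}\le\mathcal R\le3p,\qquad \mathcal R_{\rm whole}\ge p^2.$$

(c) *Let $D$ divide $p$ and let $0\le\tau^2\le p$. There are a model with $H=\Sigma=I$ and sets $J_s$ of size at most $D$, with residual variance $\tau^2$, such that $\mathcal R\ge p\max(D,\tau^2)$.*

In (b), the Robbins-Monro constant is $p$. One gradient is therefore worth $3-O(1/p)$ runs when streams can be shared separately, and at least $p$ runs when they cannot. The second fact is the phenomenon identified by Duchi et al. (2015), and we include it for comparison. Part (c) shows that both terms in (2.6) have the right order.

### 2.4. Polynomial Budgets

The cube design uses $2^{p+1}$ runs per iteration. The next result is nonasymptotic and uses polynomially many.

**Theorem 2.4.** *For each integer $a\ge1$ there is a constant $C_a$ with the following property. Let $p\ge4$ and assume* (A1). *Suppose that $\Theta$ has diameter at most $R$, and that $L$ is convex with $\beta$-Lipschitz gradient on $\Theta$. Suppose also that, for given sets $J_s$ of size at most $D$ and all $\theta\in\Theta$,*

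$$E|G(\theta,\omega)|^2\le\sigma^2,\qquad \tau(\theta)\le\sigma\exp(-C_a\log^{a+1}p).$$

*Then for every $\varepsilon>0$, averaged projected stochastic approximation with an explicit design, a suitable constant gain, and sufficiently small $c$ returns $\bar\theta$ with $EL(\bar\theta)-\min_\Theta L\le\varepsilon$ after*

$$N\le C_a\,D\,(\log p)^{2a+2}\,\frac{\sigma^2R^2}{\varepsilon^2}+p^{2+2/a+o(1)}\Big(1+\frac{\beta R^2}{\varepsilon}\Big) \tag{2.9}$$

*runs. The term $o(1)$ depends only on $a$ and $p$ and tends to zero as $p\to\infty$.*

For CRN pairs, the optimal worst-case order as $\varepsilon\to0$ is $p\,\sigma^2R^2/\varepsilon^2$ (Duchi et al. 2015). That lower bound uses linear losses with independent Gaussian coefficients. If each coefficient has its own stream, those same problems satisfy Theorem 2.4 with $D=1$ and $\tau=0$.

The design in Theorem 2.4 comes from a locally decodable code. Some structure of this kind is forced on every efficient algorithm.

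**Proposition 2.2.** *In the model of Theorem* 2.3(b), *suppose an algorithm with $N$ runs has $E|\hat\theta-\theta^*|^2\le\kappa p/N$ for all $\theta^*\in R^p$. Then there are vectors $w_1,\ldots,w_N\in R^p$ and, for each $j$, a family $\mathcal M_j$ of disjoint sets of at most $8\kappa$ indices, such that:*

1. *$\sum_j|\mathcal M_j|\ge pN/(4\kappa)$;*
2. *for each $B\in\mathcal M_j$, the projection of $e_j$ onto $\mathrm{span}\{w_r:r\in B\}$ has squared length at least $1/(8\kappa)$.*

Apart from allowing sets of unequal size, this is an approximate locally decodable code in the sense of Briët et al. (2014). Obtaining a constant factor with a polynomial budget would therefore require such codes with constantly many queries and polynomial length.

## 3. Illustration of Results

### 3.1. A Separable Test Problem

Kleinman et al. (1999) minimize the mean of

$$f(\theta,\omega)=\theta^T\theta+\sum_{j=1}^{10}e^{-X_j\theta_j},$$

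where the $X_j$ are independent exponential variables. Give each $X_j$ its own stream and take $\Theta=[0.1,1]^{10}$, which contains their minimizer in its interior. Then $D=1$, $\tau=0$, and $\Sigma$ is diagonal. Table 1 lists the asymptotic values given by §2. They are computed, not simulated.

**Table 1. Asymptotic Efficiency on the Test Problem**

| Method | Runs per iteration | $\Omega$ | $\mathrm{tr}\,\Omega/\mathrm{tr}\,\Sigma$ |
|---|---|---|---|
| SPSA with CRN | 2 | $2(\mathrm{tr}\,\Sigma)I$ | 20 |
| FDSA with CRN | 20 | $20\Sigma$ | 20 |
| Forward differences, all streams shared | 11 | $11\Sigma$ | 11 |
| Cube design | 2,048 | $4\Sigma$ | 4 |
| Theorem 2.2(b) | depends on $\varepsilon$ | $\preceq(3+\varepsilon)\Sigma$ | $\le3+\varepsilon$ |
| Robbins-Monro | 1, with gradient | $\Sigma$ | 1 |

### 3.2. A Schedule with Propagating Delays

Suppose $p$ jobs, such as flights or appointments, are handled in sequence. Job $j$ is allotted time $\theta_j$ and takes time $X_j$, generated by stream $j$. The $X_j$ have continuous distributions and finite variances. The delays and the output are

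$$W_0=0,\qquad W_j=(W_{j-1}+X_j-\theta_j)^+,\qquad f=f_0(\theta)+\sum_{j=1}^pW_j,$$

where $f_0$ is a smooth deterministic cost. This output is neither smooth nor additive, and every stream can affect every gradient component.

**Proposition 3.1.** *Let $\Theta$ be compact and convex. Suppose $Ee^{t(X_j-\theta_j)}\le\phi<1$ for some $t>0$, all $j$, and all $\theta\in\Theta$. Then* (A1) *holds. For each integer $\ell\ge1$, the sets $J_s=\{j:|j-s|<\ell\}$ give*

$$\mathrm{Var}\,G_j(\theta,\omega)\le C,\qquad \tau^2(\theta)\le Cp\,\ell^2\phi^{\ell},$$

*where $C$ depends only on $\phi$.*

If (A2) also holds, Theorem 2.1 with $\ell$ a large multiple of $\log p$ gives $\Omega\preceq O(\log p)I$. If $\sigma\ge1$, taking $\ell$ to be a large multiple of $\log^{a+1}p$ meets the condition on $\tau$ in Theorem 2.4.

### 3.3. Interpretation of Results

The tie in the first two rows of Table 1 is consistent with the error ratio of 1.02 reported by Kleinman et al. (1999). The cube design needs asymptotically one fifth as many runs as FDSA on this problem, and a fraction $2/p$ on its $p$-dimensional version.

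In the scheduling model, suppose the gradient variances are of order one. Then $\mathrm{tr}\,\Omega$ is of order $p^2$ for SPSA and FDSA, and $O(p\log p)$ for the cube design. Exact locality is thus unnecessary, since exponential decay of influence is enough here.

## 4. Conclusions

For mean-square differentiable simulations with separately seeded, locally acting streams, the factor $p$ in gradient-free optimization comes from sharing all streams or none. Overlapping seed assignments replace it by the number of parameters that one stream affects. In the separable Gaussian model, the cost of a gradient tends to exactly three runs.

The results concern the number of runs in exact arithmetic. The designs of Theorems 2.2 and 2.4 rely on extensive cancellation and small perturbations, and we have not studied rounding error. Even the polynomial design has more than $p^2$ runs per iteration. Short, well-conditioned designs, and designs for discontinuous outputs, remain to be found.

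## A. Proofs

We use the decomposition of Hoeffding (1948), in the form given by Efron and Stein (1981). A square-integrable function of independent streams can be written as

$$G=\sum_{u\subseteq\{1,\ldots,m\}}G^u.$$

Here $G^\emptyset=EG$, the term $G^u$ depends only on the streams in $u$, and it integrates to zero over any one of them. Two consequences will be needed.

- For nonempty $u$ and $v$, the terms $G^u(\omega^r)$ and $G^v(\omega^{r'})$ are uncorrelated unless $u=v$ and runs $r,r'$ share every stream in $u$.
- For any set $S$ of streams, $E[G\mid\omega_s,\ s\in S]=\sum_{u\subseteq S}G^u$.

For a balanced design, (2.1) lets us write

$$\hat g(\theta)=c^{-1}\sum_rw_r\big[f(\theta+cx_r,\omega^r)-f(\theta,\omega^r)\big].$$

Given the design, each $\omega^r$ has the law of $\omega$. By (A1), $G$ is uniformly continuous in $L^2$ on a compact neighborhood of $\Theta$. Hence

$$\sup_{\theta\in\Theta}E|\hat g(\theta)-Z(\theta)|^2\to0\ \text{ as }c\to0,\qquad EZ(\theta)=g(\theta). \tag{A.1}$$

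Under (A2), Taylor's theorem also gives $E\hat g(\theta)=g(\theta)+O(c)$ uniformly on $\Theta$.

**Proof of Proposition 2.1.** Let $U_k=A^{-1/2}(\hat\theta_k-\theta^*)$, and let $\mathcal F_k$ be the history before iteration $k$. The conditional second moments of $\hat g_k$ are bounded, and projection is nonexpansive. Therefore

$$E[|U_{k+1}|^2\mid\mathcal F_k]\le|U_k|^2-2k^{-1}(\hat\theta_k-\theta^*)^Tg(\hat\theta_k)+O(c_k/k+k^{-2}).$$

The last term is summable. By supermartingale convergence, almost surely $|U_k|$ converges and $\sum_kk^{-1}(\hat\theta_k-\theta^*)^Tg(\hat\theta_k)<\infty$. By (A2), this inner product is bounded away from zero outside each neighborhood of $\theta^*$. Thus $\hat\theta_k\to\theta^*$ almost surely.

Since $\sum_kE|\hat g_k|^2/k^2<\infty$, we have $\hat g_k/k\to0$ almost surely, and the projection is eventually inactive. It follows that

$$U_{k+1}=(I-k^{-1}\Gamma_k)U_k+k^{-1}V_k+k^{-3/2}T_k,\qquad V_k=-A^{1/2}\big(\hat g_k-E[\hat g_k\mid\mathcal F_k]\big).$$

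Here $\Gamma_k$ is $\mathcal F_k$-measurable and tends to $\Gamma=A^{1/2}HA^{1/2}$. Also $T_k\to0$, because $\sqrt k\,c_k\to0$.

Let $Z_k$ be $Z(\theta^*)$ computed with the design and seeds of iteration $k$. These vectors are i.i.d. with mean zero. By (A1) and (A.1), $E[|V_k+A^{1/2}Z_k|^2\mid\mathcal F_k]\to0$ almost surely and boundedly. So $|V_k|^2$ is uniformly integrable, and $E[V_kV_k^T\mid\mathcal F_k]$ converges boundedly to $Q=A^{1/2}\Omega A^{1/2}/n$.

Under these conditions, with $\Gamma$ symmetric and its eigenvalues above $1/2$, Theorem 2.2 of Fabian (1968) states that $\sqrt k\,U_k\overset{d}{\to}N_p(0,M)$, where

$$(\Gamma-\tfrac12I)M+M(\Gamma-\tfrac12I)=Q.$$

Set $W=nA^{1/2}MA^{1/2}$. □

**Proof of Theorem 2.1.** The two runs of a pair have equal seeds and opposite weights. Moreover $\sum_rw_rx_r^T=\rho^{-1}I_J$, where $I_J$ projects onto the coordinates in $J$. Thus the design is balanced.

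Decompose $G=G(\theta^*,\cdot)$, which has mean zero. For nonempty $u$, put

$$J_u=\bigcap_{s\in u}J_s,\qquad K=J\cap J_u,\qquad t_u=\sum_{j\notin J_u}(G_j^u)^2.$$

We have $j\in J_u$ exactly when $u\subseteq S_j$. Hence $\sum_uEt_u=\tau^2$.

The pairs for $\Delta$ and $\Delta'$ share all streams in $u$ exactly when $\Delta$ and $\Delta'$ agree outside $K$. This divides the cube into $2^{p-|K|}$ classes of equal size. On each class, the average of $\Delta_J\Delta_J^T$ is $I_K+\Delta_{J\setminus K}\Delta_{J\setminus K}^T$. Given $J$, different classes and different sets $u$ make uncorrelated contributions to $Z$. Since $n=2^{p+1}$, for every $y\in R^p$ we obtain

$$y^T\Omega y=\frac2{\rho^2}\sum_{u\ne\emptyset}E\Bigg[2^{|K|}\bigg(\sum_{i\in J}y_iG_i^u+\sum_{\substack{i,j\in J\setminus K\\ i\ne j}}\Delta_i\Delta_jy_iG_j^u\bigg)^2\Bigg], \tag{A.2}$$

where $\Delta$ is uniform on the cube and $\Delta$, $J$, $\omega$ are independent.

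The products $\Delta_i\Delta_j$ with $i<j$ are orthonormal and have mean zero. So the average over $\Delta$ of the square in (A.2) is at most

$$\Phi(J)=\Big(\sum_{i\in J}y_iG_i^u\Big)^2+2\sum_{\substack{i,j\in J\setminus J_u\\ i\ne j}}y_i^2(G_j^u)^2.$$

Fix $\omega$. Weighting by $2^{|K|}$ changes only the inclusion probabilities of the coordinates:

$$E_J\big[2^{|K|}\Phi(J)\big]=(1+\rho)^{|J_u|}E'\Phi(J)\le e\,E'\Phi(J).$$

Under $E'$ the coordinates are still included independently. The probability is $\rho_i=2\rho/(1+\rho)\le2\rho$ for $i\in J_u$, and $\rho_i=\rho$ otherwise. Therefore

$$E'\Phi\le2\rho\sum_iy_i^2(G_i^u)^2+\Big(\sum_i\rho_iy_iG_i^u\Big)^2+2\rho^2|y|^2t_u.$$

Split the middle sum into $J_u$ and its complement, and apply the Cauchy-Schwarz inequality to each part. As $|J_u|\le D=1/\rho$,

$$\Big(\sum_i\rho_iy_iG_i^u\Big)^2\le8\rho\sum_iy_i^2(G_i^u)^2+2\rho^2|y|^2t_u.$$

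Taking expectations over $\omega$ and summing over $u$ gives

$$y^T\Omega y\le2e\big(10D\,y^T\tilde\Sigma y+4\tau^2|y|^2\big),$$

which implies (2.6).

If $D=1$, then $J$ contains every coordinate. If also $\tau=0$, each nonzero $G^u$ has a single nonzero component $j$, and $K=J_u=\{j\}$. The double sum in (A.2) then vanishes, leaving $4\sum_uE(y^TG^u)^2=4y^T\Sigma y$. □

**Proof of Theorem 2.2.** For each $s$, take vectors $a_{si},b_{si}$ $(i=1,\ldots,p)$ with $\sum_ia_{si}b_{si}^T=I$. Fix integers $Q\ge3$ and $T>p$. For each $s$, take a partition of $\{1,\ldots,T\}$ into nonempty sets $T_{s1},\ldots,T_{sp}$. We specify these choices at the end. Put

$$n_{si}=|T_{si}|(Q-2)Q^{mp-1}.$$

For $z=(z_{si})\in\{1,\ldots,Q\}^{mp}$, define

$$x(z)=\sum_{s,i}z_{si}b_{si},\qquad w(z)=\sum_{s,i}\frac{z_{si}a_{si}}{2n_{si}}.$$

For each $t\le T$ and each $z$, make three runs labeled $(t,z,+)$, $(t,z,-)$, and $(t,z,0)$. All three have offset $x(z)$, and their weights are $w(z)$, $w(z)$, and $-2w(z)$. Add $2p$ runs with offsets $\pm e_j$ and weights $\pm e_j/2$. Then

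$$n=3TQ^{mp}+2p,\qquad \sum_rw_r=0,\qquad \sum_rw_rx_r^T=I. \tag{A.3}$$

We next define $\mathcal P_s$. Let $\epsilon_{si}$ be the unit step in coordinate $z_{si}$. For each $i$, each $t\in T_{si}$, and each $z$ with $2\le z_{si}\le Q-1$, form the block

$$B=\{(t,z+\epsilon_{si},+),\ (t,z-\epsilon_{si},-),\ (t,z,0)\}.$$

For fixed $s$ these triples are disjoint, and there are $n_{si}$ of type $i$. Because $w$ and $x$ are linear in $z$, taking second differences gives

$$\sum_{r\in B}w_r=0,\qquad \sum_{r\in B}w_rx_r^T=\frac{a_{si}b_{si}^T}{n_{si}}.$$

Put all remaining runs into one further block of $\mathcal P_s$. The triples already account for both totals in (A.3), so both sums vanish on this last block.

The weights sum to zero on every block of every $\mathcal P_s$. By (2.7) and (A.3), the design is therefore balanced. Furthermore, $Z(\theta^*)$ is a sum of independent terms $a_{si}b_{si}^T\nabla f_s/n_{si}$, one for each triple of each stream. Hence

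$$\Omega=\sum_{s,i}\frac n{n_{si}}\,(b_{si}^T\Sigma_sb_{si})\,a_{si}a_{si}^T,\qquad \frac n{n_{si}}\to\frac{3T}{|T_{si}|}\ \text{ as }Q\to\infty. \tag{A.4}$$

For (a), let $v_{si}$ be orthonormal eigenvectors of $H^{-1}\Sigma_sH^{-1}$ with eigenvalues $\sigma_{si}^2$, so that $\nu_s=\sum_i\sigma_{si}$. Take $a_{si}=Hv_{si}$ and $b_{si}=H^{-1}v_{si}$. When $\nu_s>0$, choose the partition so that $|T_{si}|>(T-p)\sigma_{si}/\nu_s$. Then (A.4) gives

$$\lim_{Q\to\infty}\mathrm{tr}(H^{-1}\Omega H^{-1})=\sum_{s,i}\frac{3T\sigma_{si}^2}{|T_{si}|}\le\frac{3T}{T-p}\sum_s\nu_s^2.$$

For (b), let $a_{si}=b_{si}$ be an orthonormal basis such that $\Sigma_s$ is a multiple of $a_{s1}a_{s1}^T$. Take $|T_{s1}|=T-p+1$. Then $\Omega$ is a scalar multiple of $\Sigma$, and the scalar tends to $3T/(T-p+1)$.

In both cases, choose $T$ and then $Q$ large. □

**Proof of Theorem 2.3.** *Upper bounds.* Apply the design of Theorem 2.2(a) at $\theta=0$, with $c$ small enough that all runs lie in $\Theta$. Subtract the known quadratic term from each output. The resulting estimate has mean $-H\theta^*$ and covariance $\Omega/n$ exactly. Average $\lfloor N/n\rfloor$ copies and multiply by $-H^{-1}$. Letting $\varepsilon\to0$ gives $\mathcal R\le3\sum_s\nu_s^2$, which equals $3p$ in case (b).

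*An information inequality.* An algorithm uses at most $N$ seeds per stream. Represent seed $l$ of stream $s$ by independent variables

$$\zeta_{sl}\sim N_p(C_st,I),\qquad \zeta'_{sl}\sim N(0,1),$$

where $t\in R^p$ is unknown and the matrices $C_s$ are chosen below. Let a run at $x$ with seeds $(l_s)$ return the known quadratic term plus

$$\sum_s\big(x^T\Sigma_s^{1/2}\zeta_{sl_s}+\sqrt3\,\zeta'_{sl_s}\big).$$

This is model (2.8) with $\theta^*=Mt$, where $M=-H^{-1}\sum_s\Sigma_s^{1/2}C_s$.

Collect all these variables in one vector $\zeta$, with mean $Ct$ and identity covariance. Run $r$ reveals $\langle\varphi_r,\zeta\rangle$, where $\varphi_r$ is determined by the past and the algorithm's own randomization. Let $\Pi$ be the orthogonal projection onto the span of $\varphi_1,\ldots,\varphi_N$.

Apply Gram-Schmidt to obtain vectors $\psi_r$, with $\psi_r=0$ when $\varphi_r$ is in the span of its predecessors. Given the past, run $r$ is equivalent to observing $\langle\psi_r,\zeta\rangle$. By induction, the component of $\zeta-Ct$ orthogonal to the earlier $\varphi$'s is conditionally standard normal. So when $\psi_r\ne0$, this observation has conditional law $N(\langle\psi_r,Ct\rangle,1)$.

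The score for $t$ is therefore the martingale sum $\sum_rC^T\psi_r\langle\psi_r,\zeta-Ct\rangle$. Its mean square is

$$E\sum_r|C^T\psi_r|^2=E\,\mathrm{tr}(C^T\Pi C)\le\mathcal I_N,$$

where $\mathcal I_N$ is the supremum of $\mathrm{tr}(C^T\Pi C)$ over all choices of $N$ points and their seeds.

Give $t$ a smooth, compactly supported prior density $\pi$ with $\mathcal J=\int|\nabla\pi|^2/\pi<\infty$. Let $S$ be the gradient in $t$ of the log joint density of $t$ and the data. Integration by parts gives $E[(\hat\theta-Mt)^TS]=\mathrm{tr}\,M$, and we have $E|S|^2\le\mathcal I_N+\mathcal J$. The Cauchy-Schwarz inequality yields the van Trees bound (see Gill and Levit 1995):

$$E|\hat\theta-\theta^*|^2\ge\frac{(\mathrm{tr}\,M)^2}{\mathcal I_N+\mathcal J}. \tag{A.5}$$

For each $\delta$, we may fix a prior supported where $|Mt|\le\delta$. Thus a bound $\mathcal I_N\le N\iota$ with $\iota>0$ implies $\mathcal R\ge(\mathrm{tr}\,M)^2/\iota$.

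*Part* (a). We may assume $\sum_s\nu_s^2>0$. By the singular value decomposition, there are orthogonal matrices $O_s$ with $-\mathrm{tr}(H^{-1}\Sigma_s^{1/2}O_s)=\nu_s$. Take $C_s=\nu_sO_s$, so that $\mathrm{tr}\,M=\sum_s\nu_s^2$.

Let $E_{sl}$ be the span of the vectors $\Sigma_s^{1/2}x_r$ over the runs that use seed $l$ for stream $s$. Then $\sum_l\dim E_{sl}\le N$ for each $s$. The range of $\Pi$ lies in the orthogonal sum of the spaces $E_{sl}$ and the $\zeta'$ coordinates. Therefore

$$\mathrm{tr}(C^T\Pi C)\le\sum_{s,l}\nu_s^2\dim E_{sl}\le N\sum_s\nu_s^2,$$

and $\mathcal R\ge\sum_s\nu_s^2$.

If runs share all streams or none, the streams merge into a single stream with covariance $\Sigma$. The argument just given does not use the variance of $\eta_s$, so it also yields the bound on $\mathcal R_{\rm whole}$.

*Part* (b). The bound on $\mathcal R_{\rm whole}$ follows from (a). For $\mathcal R$, take $C_j=e_je_j^T$, so that $M=-I$. Fix points $x_r\in[-1,1]^p$ and seeds, and let $\mathcal P_j$ group the runs by their seed for stream $j$.

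Choose $w_r\in R^p$ such that $\Pi Ce_i=\sum_rw_{ri}\varphi_r$ for all $i$. For $B\in\mathcal P_j$, put

$$u_{jB}=\sum_{r\in B}x_{rj}w_r,\qquad z_B=\sum_{r\in B}w_r.$$

Expanding the identity $|\Pi Ce_i|^2=2\langle Ce_i,\Pi Ce_i\rangle-|\Pi Ce_i|^2$ in coordinates and summing over $i$ gives

$$\mathrm{tr}(C^T\Pi C)=\sum_j\sum_{B\in\mathcal P_j}F_{jB},\qquad F_{jB}=2e_j^Tu_{jB}-|u_{jB}|^2-3|z_B|^2. \tag{A.6}$$

Let $\alpha_{rj}$ be the length of the projection of $e_j$ onto $\mathrm{span}\{w_r\}$, so that $\sum_j\alpha_{rj}^2\le1$. There are three cases.

- If $|B|\ge3$, we use $F_{jB}\le2|u_{jB}|-|u_{jB}|^2\le1$.
- If $|B|=1$, then $|u_{jB}|\le|z_B|$, so $F_{jB}\le2|z_B|-3|z_B|^2\le1/3$.
- If $B=\{r,r'\}$, then $u_{jB}=(x_{rj}-x_{r'j})w_r+x_{r'j}z_B$. Splitting $e_j$ into components along and orthogonal to $w_r$ gives $e_j^Tu_{jB}\le\alpha_{rj}|u_{jB}|+|z_B|$. Hence $F_{jB}\le\alpha_{rj}^2+1/3$, and likewise with $r'$ in place of $r$.

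In every case, $F_{jB}/|B|\le(1+\alpha_{rj}^2)/3$ for each $r\in B$. Summing over $r$ and $j$ gives $\mathcal I_N\le N(p+1)/3$. Therefore $\mathcal R\ge3p^2/(p+1)$.

*Part* (c). Let $H=I$. Partition the coordinates into $p/D$ sets $J_s$ of size $D$, and take $\Sigma_s=(1-\tau^2/p)I_{J_s}$. Add one stream with covariance $(\tau^2/p)I$ and an empty coordinate set. Then $\Sigma=I$ and the residual variance is $\tau^2$. By (a),

$$\mathcal R\ge pD(1-\tau^2/p)+p\tau^2\ge p\max(D,\tau^2).\qquad\square$$

**Proof of Theorem 2.4.** *The code.* Put

$$\ell=\lceil\log_2p\rceil,\quad Q=\ell^a,\quad h=\Big\lceil\frac{\log p}{\log Q}\Big\rceil,\quad d=h(Q-1),\quad q=d+1,\quad M=2d^2.$$

Then $h\le\ell$, $h=o(\log p)$, $p\le Q^h\le Qp$, and $M\le2Q^{2+2/a}$. Consequently, for fixed $a$,

$$q\le\ell^{a+1},\qquad M^h\le p^{2+2/a+o(1)},\qquad M^d\le\exp\big(O(\log^{a+1}p)\big). \tag{A.7}$$

Choose distinct $v_1,\ldots,v_p\in\{0,\ldots,Q-1\}^h$. For $t\in R$ and $y\in R^h$, define

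$$P_j(t,y)=\prod_{i=1}^h\ \prod_{\substack{0\le z<Q\\ z\ne v_{ji}}}\frac{y_i-zt}{v_{ji}-z},\qquad P=(P_1,\ldots,P_p)^T.$$

The vector $P$ is homogeneous of degree $d$, and $P(1,v_j)=e_j$. So $P(t,y+tv_j)$ is a polynomial in $t$ of degree $d$ with leading coefficient $e_j$. Taking its $d$th difference gives

$$\sum_{t=0}^d\lambda_tP(t,y+tv_j)=e_j,\qquad \lambda_t=\frac{(-1)^{d-t}}{t!\,(d-t)!}. \tag{A.8}$$

Call the elements of $\{0,\ldots,d\}\times\{0,\ldots,M-1\}^h$ *sites*. At every site, $|P_j|\le M^d$. A *$j$-line* is a set of $q$ sites

$$\{(t,y+tv_j):0\le t\le d\},\qquad y\in\{0,\ldots,M-1-d(Q-1)\}^h.$$

For fixed $j$ these lines are disjoint. Since $d(Q-1)=M/(2h)$, their number is

$$b=M^h\big(1-1/(2h)\big)^h\ge M^h/2.$$

*The design.* Keep each line, for each $j$, independently with probability $\rho=1/(2qD)$. For a site $r=(t,y)$, set $\Delta_{rj}=\lambda_t$ if $r$ lies on a kept $j$-line, and $\Delta_{rj}=0$ otherwise. At each site make two runs with identical seeds, offsets $\pm\Delta_r$, and weights $\pm P(r)/(2\rho b)$.

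For stream $s$, join two sites if they lie on a common kept $j$-line with $j\in J_s$. Give each connected component one seed. By (A.8), the design is balanced. Its size satisfies

$$n=2qM^h\le4qb,\qquad n\le p^{2+2/a+o(1)}.$$

*The variance.* Fix $\theta$. Let $\bar G_j=E[G_j\mid\omega_s,\ s\in S_j]$, and let $\bar Z$ be $Z$ computed with $\bar G$ in place of $G$. The sites of a kept $j$-line $B$ share every stream in $S_j$, so $\bar G_j$ takes a single value $\bar G_j(B)$ on them. By (A.8),

$$\bar Z_j=\frac1{\rho b}\sum_{\text{kept }j\text{-lines }B}\bar G_j(B).$$

For nonempty $u\subseteq S_j$, let $Y_u$ count the ordered pairs of kept $j$-lines, equal lines included, that share all streams in $u$. Conditioning on the kept lines and using the Hoeffding decomposition gives

$$E(\bar Z_j-g_j)^2=\frac{(1-\rho)g_j^2}{\rho b}+\frac1{(\rho b)^2}\sum_{\emptyset\ne u\subseteq S_j}\mathrm{Var}(G_j^u)\,EY_u.$$

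Fix $s\in u$. Two lines counted by $Y_u$ are connected by a chain of distinct kept lines with coordinates in $J_s$, in which consecutive lines meet. Each line meets at most $qD$ lines with coordinates in $J_s$. Given that its first line is kept, the expected number of such chains of $i$ steps is at most $(\rho qD)^i=2^{-i}$. Summing over $i\ge0$ gives $EY_u\le2\rho b$. Hence

$$nE|\bar Z-g|^2\le\frac{2n\sigma^2}{\rho b}\le16q^2D\sigma^2.$$

Since $|\Delta_r|\le\sqrt p$ and $|P(r)|\le\sqrt p\,M^d$, Minkowski's inequality gives

$$\big(E|Z-\bar Z|^2\big)^{1/2}\le\frac{qM^h}{\rho b}\,pM^d\tau(\theta)\le4q^2Dp\,M^d\tau(\theta).$$

By (A.7) and $D\le p$, this is at most $\sigma/\sqrt n$ when $C_a$ is large enough. By (A.1), we can now choose $c$ so small that, uniformly on $\Theta$,

$$E|\hat g-g|^2\le V:=36q^2D\sigma^2/n,\qquad |E\hat g-g|\le\varepsilon/(3R).$$

*The iteration.* The remaining argument is standard (see Lan 2012). Use Euclidean projection and a constant gain $\eta$ with $2\beta\eta\le1$. Let $\theta^*$ minimize $L$ on $\Theta$, and write $\delta_k=\hat g_k-g(\theta_k)$ and $d_k=\theta_{k+1}-\theta_k$. Smoothness and convexity give

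$$L(\theta_{k+1})-L(\theta^*)\le g(\theta_k)^T(\theta_{k+1}-\theta^*)+\tfrac\beta2|d_k|^2.$$

The projection inequality gives

$$2\eta\,\hat g_k^T(\theta_{k+1}-\theta^*)\le|\theta_k-\theta^*|^2-|\theta_{k+1}-\theta^*|^2-|d_k|^2.$$

Combine these with $-\delta_k^Td_k\le\eta|\delta_k|^2+|d_k|^2/(4\eta)$ to obtain

$$L(\theta_{k+1})-L(\theta^*)\le\frac{|\theta_k-\theta^*|^2-|\theta_{k+1}-\theta^*|^2}{2\eta}+\eta|\delta_k|^2-\delta_k^T(\theta_k-\theta^*).$$

The average $\bar\theta$ of $\theta_2,\ldots,\theta_{K+1}$ therefore satisfies

$$EL(\bar\theta)-L(\theta^*)\le\frac{R^2}{2\eta K}+\eta V+\frac\varepsilon3.$$

Take $\eta=\min\{1/(2\beta),\varepsilon/(3V)\}$ and $K=\lceil3R^2/(2\eta\varepsilon)\rceil$. The error is then at most $\varepsilon$, and

$$N=nK\le n\Big(1+\frac{3\beta R^2}{\varepsilon}\Big)+162\,q^2D\,\frac{\sigma^2R^2}{\varepsilon^2}.$$

Together with (A.7), this proves (2.9). □

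**Proof of Proposition 2.2.** Use (A.5) with $M=-I$, and dilate the prior so that $\mathcal J\to0$. This gives $\mathcal I_N\ge pN/\kappa$. Hence some choice of points and seeds makes the sum in (A.6) at least $pN/(2\kappa)$.

The vector $u_{jB}$ lies in $\mathrm{span}\{w_r:r\in B\}$. So $F_{jB}$ is at most the squared length of the projection of $e_j$ onto that span, which is at most one.

For each $j$, the blocks with more than $8\kappa$ runs contribute at most $N/(8\kappa)$. The blocks whose squared projection length is below $1/(8\kappa)$ also contribute at most $N/(8\kappa)$. Let $\mathcal M_j$ consist of the remaining blocks. Over all $j$ they contribute at least $pN/(4\kappa)$, and each contributes at most one. □

**Proof of Proposition 3.1.** Unrolling the recursion gives

$$W_l=\max_{0\le k\le l}\ \sum_{i=l-k+1}^{l}(X_i-\theta_i).$$

For each $\theta$, the maximizer $k_l$ is almost surely unique. The paths of $W_l$ are thus Lipschitz and almost surely affine near $\theta$. So (A1) holds, with

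$$G_j=\partial_jf_0(\theta)-\sum_{l\ge j}1\{k_l>l-j\}.$$

If $k_l\ge k\ge1$, some sum of length at least $k$ ending at $l$ is nonnegative. Markov's inequality and a union bound give $P(k_l\ge k)\le\phi^k/(1-\phi)$. Minkowski's inequality then bounds $\mathrm{Var}\,G_j$ by a constant depending only on $\phi$.

Let $G'_j$ be obtained by replacing each $k_l$ with the maximizer over $k\le\min(l,\ell)$. Then $G'_j$ depends only on the $X_s$ with $|s-j|<\ell$. The $l$th indicator changes only if $k_l>\max(\ell,l-j)$. Hence

$$\big(E(G_j-G'_j)^2\big)^{1/2}\le(1-\phi)^{-1/2}\sum_{i\ge0}\phi^{\max(\ell,i)/2}=O(\ell\phi^{\ell/2}).$$

Conditional expectation is the best approximation in $L^2$. Squaring and summing over $j$ therefore bounds $\tau^2(\theta)$ as claimed. □
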